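# Smallest Universal Filters for Output-Feedback Stabilization of Continuous-Time LTI Systems

Claude

*Autonomous unpublished manuscript*

**Abstract**—Data-driven controllers based on non-minimal realizations combine a stable input-output filter, fixed before the plant is known, with a static gain fitted afterward. This article asks how small the filter can be if it is not required to realize the plant. We call a filter $n$-universal if every controllable and observable, strictly proper plant with $m$ inputs, $p$ outputs, and order at most $n$ is stabilized by some gain on the filter state. We prove that the smallest dimension of such a filter is within absolute constant factors of $n+p+np/m^2$, and that it equals $n+p\lceil n/m\rceil$ when $m=1$ or $p=1$. In contrast, a filter that realizes all these plants needs at least $n(m+p)$ states. For $m=p=1$ and $n\ge2$, we also find all $n$-universal filters: they are those that apply two identical filters of order at least $n$ to the input and the output, possibly together with other states.

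**Index Terms**—Data-driven control, linear systems, non-minimal realizations, output feedback, polynomial matrices.

## I. Introduction

Many learning controllers have a dynamic part that is chosen in advance and a static part that is computed from data. In the framework of Bosso, Borghesi, Iannelli, Notarstefano, and Teel [1], the dynamic part is a stable filter of the inputs and outputs. It is designed so that its state is the state of a *canonical non-minimal realization* of the unknown plant. A stabilizing gain on that state then exists, and a linear matrix inequality (LMI) finds it from sufficiently rich data.

Realization is therefore sufficient for a gain to exist. This article asks whether it is necessary, and how many filter states can be saved without it.

*Filters in Data-Driven Control:* The filters of [1] come from adaptive observers and adaptive control [2], [3]. Later work covers noisy data [4], arbitrary observability indices [5], and optimal control [6]. The filter in [5] has $n^2(m+p)$ states, and finding smaller structures is mentioned there as future work. In [7], [8], linear dependencies among the filtered signals are used to reduce the learning problem. In particular, [8] shows that a filter with $n(m+p)$ states produces only $n(m+1)$ independent signals. These dependencies vary with the plant, and the filter is still required to reconstruct the plant state. We are not aware of lower bounds for fixed filters without this requirement.

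*Low-Order Controllers:* Classical order bounds [9], [10] allow all controller matrices to depend on the plant, whereas here only the gain does. We borrow two ideas from that literature. The first is to take limits of controllers of bounded order along degenerating plants [11], [12]. The second is to inspect signs on the positive real axis, as in the parity interlacing property [13].

*Article Contribution:* Let $\mu^\star$ be the smallest dimension of a stable filter that admits a stabilizing gain for each minimal, strictly proper plant with $m$ inputs, $p$ outputs, and order at most $n$. We obtain the following results.

*1)* For single-input single-output (SISO) plants and $n\ge2$, the repeated-block structure of [1] is necessary. A filter with distinct eigenvalues, however large, fails on an open set of second-order plants.

*2)* If $m=1$ or $p=1$, then $\mu^\star=n+p\lceil n/m\rceil$.

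*3)* For all $n,m,p\ge1$,
$$\max\{n,\;p,\;np/m^2\}\;\le\;\mu^\star\;\le\;28n+2p+9np/m^2 .$$
Realizing all the plants takes at least $n(m+p)$ states. Thus, additional inputs make realization more expensive, while they make stabilization cheaper because they can serve as memory. The term $np/m^2$ is caused by unstable poles of geometric multiplicity $m$.

The results concern the existence of a gain. We do not provide a data-based LMI for the small filters, and we do not determine $\mu^\star$ exactly when $m,p\ge2$.

*Article Organization:* Section II defines universal filters, and Section III classifies them in the SISO case. Sections IV and V give lower bounds and designs, which are combined in Section VI. Section VII contains examples and Section VIII closes the article. Standard facts and the longest proof are in the Appendix.

*Notation:* We write $\mathbf e_i$ for the $i$th unit vector and $w_j$ for the coefficient of degree $j$ of a polynomial vector $w$. The degree of a polynomial matrix is the largest degree of its entries. A property is *generic* if it holds outside a proper algebraic subset. A nonzero complex polynomial is nonzero at generic real points, so rank conditions at finitely many complex frequencies can be met with real parameters.

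## II. Problem Statement

Consider a plant
$$\dot x=Ax+Bu,\qquad y=Cx,\tag{1}$$
with $u\in\mathbb R^m$ and $y\in\mathbb R^p$. As in [1], all plants satisfy the following assumption. No rank condition is imposed on $B$ or $C$.

**Assumption 1.** The realization $(A,B,C)$ is controllable and observable.

A *filter* of dimension $\mu$ is a triple $(F,G,L)$ with $F\in\mathbb R^{\mu\times\mu}$ Hurwitz. Together with a *gain* $K\in\mathbb R^{m\times\mu}$, it defines the controller
$$\dot\zeta=F\zeta+Gu+Ly,\qquad u=K\zeta.\tag{2}$$

**Definition 1.** A filter is *$n$-universal* if, for every plant of order at most $n$, some gain makes the interconnection (1), (2) exponentially stable. The smallest dimension of an $n$-universal filter is $\mu^\star=\mu^\star(n,m,p)$.

Following [1, Def. 1], we say that a filter *realizes* a plant if some matrix $\Pi$ satisfies
$$\Pi F=(A-\Pi LC)\Pi,\qquad \Pi G=B.\tag{3}$$
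In that case, $A-\Pi LC$ is Hurwitz and a stabilizing gain exists [1, Lem. 3, Cor. 1].

Let $a:=\det(sI-A)$, $P:=C(sI-A)^{-1}B$, $\phi:=\det(sI-F)$, and $J:=[L\;\;G]$. By Schur complements, the closed-loop characteristic polynomial is
$$d_K=a\,\phi\,\det\!\big(I-K(sI-F)^{-1}(G+LP)\big).\tag{4}$$
If $P=b/a$ has rank one, then also
$$d_K=a\,q_K-\operatorname{tr}(N_Kb),\tag{5}$$
where $q_K:=\det(sI-F-GK)$ and $N_K:=K\operatorname{adj}(sI-F-GK)L$. Since $d_K$ is monic, a stabilizing gain satisfies $d_K(z)>0$ for all real $z\ge0$.

Restricting the filter to the controllable subspace of $(F,J)$ changes (4) only by a Hurwitz factor. Hence, it does not affect which plants can be stabilized.

## III. Universal Filters in the SISO Scenario

For $m=p=1$, the filter of [1] is
$$F=I_2\otimes\Lambda,\qquad J=I_2\otimes\ell,\tag{6}$$
with $(\Lambda,\ell)$ controllable and $\Lambda$ Hurwitz. Up to coordinates, its states are $s^jy/\lambda$ and $s^ju/\lambda$, for $0\le j<\deg\lambda$, where $\lambda:=\det(sI-\Lambda)$. The next result shows that every universal filter produces such signals. Let
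$$\mathcal W:=\{K(sI-F)^{-1}J:\;K\in\mathbb R^{1\times\mu}\}.$$

**Theorem 1.** Let $m=p=1$ and $n\ge2$. The following are equivalent:

1) The filter is $n$-universal.
2) The plants of order $n$ that admit a stabilizing gain are dense among the plants of order $n$.
3) For some monic Hurwitz polynomial $\lambda$ with $\deg\lambda\ge n$, the space $\mathcal W$ contains all strictly proper rows $[k_1\;\;k_2]/\lambda$ with $k_1,k_2$ polynomials.

If they hold, then $F$ has an eigenvalue of geometric multiplicity at least two. If moreover $\mu=2n$, the filter is similar to (6).

*Proof:* Clearly, 1) implies 2). Under 3), equation (4) gives
$$d_K=\frac{\phi}{\lambda}\big(a(\lambda-k_2)-bk_1\big).$$
Since $a$ and $b$ are coprime and $\deg\lambda\ge\deg a$, the last factor can be any monic polynomial of degree $\deg a+\deg\lambda$. Thus, 1) holds.

Now assume 2), and take $(F,J)$ controllable. Let $\Omega$ be the denominator of $(F,J)$, as in (F1) of Appendix I. Then $\mathcal W$ is the space of strictly proper rows $\psi$ such that $\psi\Omega$ is polynomial, because it is contained in that space and both have dimension $\mu$. Write $\Omega=\lambda\Omega_0$, where $\lambda$ is the monic greatest common divisor of the entries of $\Omega$. Since $\lambda^2$ divides $\phi$, the polynomial $\lambda$ is Hurwitz. It remains to show that $\deg\lambda\ge n$.

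Choose coprime $a_0$, $b_0$, with $a_0$ monic of degree $n-1$ and $\deg b_0\le n-2$, such that the row $[a_0\;\;-b_0]\Omega_0$ has no complex zero. A generic choice works: $\Omega_0$ is nonzero at each of the finitely many roots of $\det\Omega_0$, and the constant terms of $a_0$ and $b_0$ are free because $n\ge2$.

By 2), the pair $((s-1)a_0,(s-1)b_0)$ is a limit of plants with stabilizing gains $K_i$. Along a subsequence, $(1,K_i)/|(1,K_i)|\to(\kappa,K)\ne0$. The closed-loop polynomials, scaled in the same way, converge to
$$(s-1)\,\phi\,\big(\kappa a_0-K(sI-F)^{-1}(Lb_0+Ga_0)\big).$$
They have no zeros in the open right half-plane, while the limit vanishes at $s=1$. By Hurwitz's theorem, the limit is identically zero. Its leading coefficient gives $\kappa=0$.

Therefore, $\psi:=K(sI-F)^{-1}J$ is nonzero and has the form $\theta\,[a_0\;\;-b_0]$, where $\theta$ is rational with relative degree at least $n$. The row $\psi\Omega=\theta\lambda\,[a_0\;\;-b_0]\Omega_0$ is polynomial, so $\theta\lambda$ is a nonzero polynomial. Hence $\deg\lambda\ge n$, which proves 3).

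Finally, the controllable subspace is isomorphic to $\mathbb R[s]^2/\Omega\,\mathbb R[s]^2$, so each root of $\lambda$ has two independent eigenvectors. If $\mu=2n$, then $(F,J)$ is controllable and $\Omega_0$ is unimodular. The quotient is then $(\mathbb R[s]/\lambda)^2$, which is (6). □

**Remark 1.** It is observed in [1] that the filter resembles an internal model. Theorem 1 shows that, as in the internal model principle [14], the repetition of the dynamics is forced. If the eigenvalues of $F$ are made distinct by an arbitrarily small perturbation, a nonempty open set of second-order plants admits no stabilizing gain.

## IV. Lower Bounds on the Filter Dimension

### A. Single-Input or Single-Output Plants

We first show that the input must reach $n$ filter states.

**Lemma 1.** For any $n$-universal filter, the controllable subspace of $(F,G)$ has dimension at least $n$.

*Proof:* For $\omega>0$, take $P=\mathbf e_1\mathbf e_1^\top b/a$ with
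$$a=\prod_{i=1}^{n}\big(s-(2i-1)\omega\big),\qquad b=\prod_{i=1}^{n-1}(s-2i\omega),$$
and let $K$ be stabilizing. By (5), $q_K(2i\omega)$ has sign $(-1)^{n-i}$ for $i=1,\dots,n-1$. Since $q_K$ is monic, it has at least $n-1$ positive roots.

Suppose that the controllable subspace has dimension at most $n-1$. Then the spectrum of $F+GK$ consists of these positive roots and the uncontrollable eigenvalues of $F$. Hence $\operatorname{tr}(F+GK)\ge\operatorname{tr}F$. The trace of the closed-loop matrix is then at least $n^2\omega+\operatorname{tr}F$, which contradicts stability for large $\omega$. □

**Theorem 2.** If $m=1$ or $p=1$, every $n$-universal filter satisfies $m\mu\ge n(m+p)$.

*Proof:* Take $(F,J)$ controllable. Regard $N_K$ and $b$ in (5) as columns with $m+p-1$ entries, and let $w_K:=\operatorname{col}(q_K,N_K)$.

The vectors $w_K$ lie in an affine space of dimension at most $m\mu$. For $m=1$, this holds because
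$$q_K=\phi-K\operatorname{adj}(sI-F)G,\qquad N_K=K\operatorname{adj}(sI-F)L$$
are affine in $K$. For $p=1$, we have
$$Jw_K=(sI-F)\operatorname{adj}(sI-F-GK)L.$$
Hence each difference $w=w_K-w_{K'}$ has degree less than $\mu$ and satisfies $\sum_jF^jJw_j=0$. By controllability, these are $\mu$ independent equations on $(m+1)\mu$ coefficients.

Suppose that $m\mu<n(m+p)$, and fix distinct nodes $z_1,\dots,z_n>0$. By counting dimensions, there are $(\alpha_i,\beta_i)\in\mathbb R\times\mathbb R^{m+p-1}$, not all zero, such that
$$\sum_i\big(\alpha_iq_K(z_i)-\beta_i^\top N_K(z_i)\big)=c\tag{7}$$
for all $K$, with $c$ constant. After a change of sign, $c\le0$. By Lemma 1 and pole placement for $(F,G)$, the values $q_K(z_1),\dots,q_K(z_n)$ can be assigned arbitrarily. Thus, some $\beta_i$ is nonzero.

Discard the nodes with $(\alpha_i,\beta_i)=0$, and let $\pi$ be the monic polynomial whose roots are the remaining nodes. Let $\alpha(s)$ and $\beta(s)$ interpolate $\alpha_i$ and $\beta_i$ at these nodes, with degrees less than $\deg\pi$. Define
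$$a:=\pi+\epsilon\alpha,\qquad b:=\epsilon\beta.$$
At each of the finitely many zeros of $\beta$, the pair $(\pi,\alpha)$ is nonzero. Hence $a$ and $b$ have no common zero for some $\epsilon>0$, and they define a plant of order $\deg\pi\le n$. By (5) and (7), $\sum_id_K(z_i)=\epsilon c\le0$ for every $K$. No gain stabilizes this plant. □

### B. Plants With Repeated Poles

Theorem 2 says that the gain needs as many entries as the plant has parameters. We will see that this count fails in general. The next bound takes its place. For $m\le n$, define
$$\rho:=1+\frac{\lfloor n/m\rfloor-1}{m},\tag{8}$$
and note that $\rho\ge n/m^2$.

**Theorem 3.** If $m\le\min\{n,p\}$, every $n$-universal filter satisfies $\mu\ge p\rho$.

*Proof:* Let $V$ consist of the $m$ columns of lowest degree of the denominator of $(F,L)$. By (F1), their degrees sum to at most $m\mu/p$, and $V(z)$ has rank $m$ for $z>0$. Each column of $(sI-F)^{-1}LV$ is polynomial, of degree lower than the corresponding column of $V$. Therefore,
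$$f_K:=\det\big(K(sI-F)^{-1}LV\big)$$
is zero or a polynomial of degree at most $m\mu/p-m$.

Take $k:=\lfloor n/m\rfloor$ nodes $0<z_1<\dots<z_k$ and the plant
$$P=\sum_{i=1}^k\frac{V(z_i)\Sigma_i}{s-z_i},\qquad \Sigma_i=\operatorname{diag}(\pm1,1,\dots,1),$$
which has order $km\le n$. Letting $s\to z_i$ in (4) yields
$$d_K(z_i)=(-1)^m\phi(z_i)\,f_K(z_i)\,\det\Sigma_i\prod_{j\ne i}(z_i-z_j)^m.$$
Choose the signs in $\Sigma_i$ so that $d_K(z_i)>0$ is equivalent to $(-1)^if_K(z_i)>0$. For a stabilizing gain, $f_K$ is then nonzero and has at least $k-1$ roots. Thus $m\mu/p-m\ge k-1$. □

### C. Comparison With Realizing Filters

**Proposition 1.** A filter that realizes every plant of order at most $n$ satisfies $\mu\ge n(m+p)$.

*Proof:* Otherwise, for distinct $z_1,\dots,z_n>0$, there are vectors $(y_i,u_i)$, not all zero, such that
$$\sum_i(z_iI-F)^{-1}(Ly_i+Gu_i)=0.\tag{9}$$

Suppose first that some $y_i\ne0$. Let $B$ have nonzero rows, and set
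$$A:=\operatorname{diag}(z_1,\dots,z_n)-B[u_1\cdots u_n],\qquad C:=[y_1\cdots y_n].$$
Then $(A,B)$ is controllable, $(z_iI-A)\mathbf e_i=Bu_i$, and $C\mathbf e_i=y_i$. The vector $\sum_i\mathbf e_i$ is outside the unobservable subspace when $B=0$, by a Vandermonde argument, and hence also for small $B$. The observable quotient is thus a plant in which the images $x_i$ of $\mathbf e_i$ have nonzero sum. Equation (3) for this plant gives $\Pi(z_iI-F)^{-1}(Ly_i+Gu_i)=x_i$, which contradicts (9).

If all $y_i$ vanish, multiply (9) by $\prod_i(z_iI-F)$ to obtain $\sum_{j<n}F^jGv_j=0$, with the $v_j$ not all zero. Choose $g$ such that some $g^\top v_j\ne0$, and take $P=\mathbf e_1g^\top/s^n$. Since $CA^jB=0$ for $j\le n-2$, equation (3) gives $\Pi F^jG=A^jB$ for $j<n$. Hence $\sum_{j<n}A^jBv_j=0$. For a chain of $n$ integrators, this forces all $g^\top v_j=0$, a contradiction. □

## V. Design of Universal Filters

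In this section, $t$ denotes the transfer function
$$t:=\frac1{s+1}.$$
The *chain filter* with input lengths $\nu_1,\dots,\nu_m$ and output length $\nu_y$ has states $t^ju_i$, for $1\le j\le\nu_i$, and $t^jy$, for $1\le j\le\nu_y$. Its dimension is $\mu=\sum_i\nu_i+p\nu_y$.

Its gains correspond to the laws $Xu=Yy$, where $X$ and $Y$ are polynomial in $t$, $X(0)=I$, $Y(0)=0$, column $i$ of $X$ has degree at most $\nu_i$, and $\deg Y\le\nu_y$. By (4),
$$d_K=(s+1)^\mu\,a\,\det(X-YP).\tag{10}$$

### A. Realizing the Controller

The first design applies the realization idea of [1] to the controller. Parameterizing controllers through filters is classical in adaptive control [3].

**Theorem 4.** Let $\nu_y=\lceil n/m\rceil$, $0\le\nu_i\le\nu_y$, and $\sum_i\nu_i=n$. Then the chain filter, of dimension $n+p\lceil n/m\rceil$, is $n$-universal.

*Proof:* Each plant has a strictly proper stabilizing controller $(A_c,B_c,C_c)$ of order $n$, namely an observer-based one padded with stable modes. After a small perturbation, we may assume three generic properties: the controller is minimal, $\bar A:=A_c+I$ is invertible, and the $n$ rows $\mathbf e_i^\top C_c\bar A^{-j}$, $1\le j\le\nu_i$, are independent. The last property is attained when $\bar A$ is a cyclic shift and the rows of $C_c$ are suitably spaced unit vectors.

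The controller state satisfies $tx_c=\bar A^{-1}(x_c-B_c\,ty)$. Hence $t^ju$ equals $C_c\bar A^{-j}x_c$ plus a linear function of $ty,\dots,t^jy$. By independence, $x_c$ is a linear function of the filter state. Thus $u=C_cx_c$ becomes an admissible law $Xu=Yy$, with $X^{-1}Y=C_c(sI-A_c)^{-1}B_c$.

As a function of $t$, this matrix has pole polynomial $\det(I-t\bar A)$, of degree $n$. That polynomial divides $\det X$, whose degree is at most $n$. Both equal $1$ at $t=0$, so they coincide. By (10), $d_K$ is $(s+1)^{\mu-n}$ times the closed-loop polynomial obtained with $(A_c,B_c,C_c)$. □

### B. Using the Inputs as Memory

To shorten the output chains further, we use a stability test in terms of polynomial matrices. Let $\mathbb U:=\{t\in\mathbb C:|t-\tfrac12|\le\tfrac12\}$, which is the image of the closed right half-plane together with $s=\infty$. Let $\mathbb S$ be the ring of real rational functions of $t$ without poles in $\mathbb U$. Define
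$$\bar P:=tP,\qquad \mathcal G:=\{(u,y)\in\mathbb S^m\times\mathbb S^p:\;y=\bar Pu\}.$$

**Lemma 2.** Let $X$ and $Y$ be polynomial in $t$, with $\deg X\le\nu$ and $\deg Y\le\delta$. If $(u,y)\mapsto Xu+Yy$ maps $\mathcal G$ onto $\mathbb S^m$, then the chain filter with input lengths $\nu$ and output length $\delta+1$ has a gain that stabilizes $P$.

*Proof:* Take $A_0:=A+BK_0$ Hurwitz, and let $D:=I+K_0(sI-A_0)^{-1}B$ and $N:=tC(sI-A_0)^{-1}B$. Then $\bar P=ND^{-1}$. This factorization is right coprime over $\mathbb S$: the factor $t$ vanishes only at $t=0$, where $D=I$.

By (F4), $XD+YN$ is nonsingular on $\mathbb U$. In particular, $X(0)$ is invertible, and we may normalize it to $I$. Since $\det D=a/\det(sI-A_0)$, the law $Xu=-tYy$ gives
$$d_K=(s+1)^\mu\det(sI-A_0)\det(XD+YN),$$
which has no zeros in the closed right half-plane. □

**Theorem 5.** Let $m\le n$.

1) The chain filter with input lengths $4n$ and output length $\lceil\rho\rceil$ is $n$-universal.
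2) Let $m\ge2$, $r:=\lfloor m/2\rfloor$, $l:=m-r$, and $k:=\lceil(n+m)/r\rceil$. The chain filter with input lengths $4k$ and output length $1+\lceil k/l\rceil$ is $n$-universal. Its dimension is at most $28n+2p+9np/m^2$.

The proof is given in Appendix III.

**Remark 2.** The proof rests on two ideas. First, the only quantity that $X$ cannot correct is a determinant, evaluated at the poles of geometric multiplicity $m$. There are at most $n/m$ such poles, and an $m\times m$ matrix of degree about $n/m^2$ can have any determinant of degree $n/m$. Second, half of the inputs can be constrained so that most of the plant state becomes a linear function of short input chains. This reduces the cost of those chains from order $mn$ to order $n$.

## VI. The Minimal Dimension

We can now state the main result.

**Theorem 6.** For all $n,m,p\ge1$,
$$\max\Big\{n+\Big\lceil\frac nm\Big\rceil,\;p,\;\frac{np}{m^2}\Big\}\le\mu^\star\le\min\Big\{n+p\Big\lceil\frac nm\Big\rceil,\;28n+2p+\frac{9np}{m^2}\Big\}.\tag{11}$$
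Furthermore:

1) If $m=1$ or $p=1$, then $\mu^\star=n+p\lceil n/m\rceil$.
2) If $m\le\min\{n,p\}$, then $p\rho\le\mu^\star\le p\lceil\rho\rceil+4mn$, with $\rho$ as in (8).

*Proof:* Item 1) follows from Theorems 2 and 4, and item 2) from Theorems 3 and 5.

If $(F,G,L)$ is $n$-universal, then $(F,G,L\mathbf e_1)$ is $n$-universal for single-output plants. Thus $\mu\ge n+\lceil n/m\rceil$. If $Lc=0$ for some $c\ne0$, no gain stabilizes $c\,\mathbf e_1^\top/(s-1)$, so $\mu\ge p$. The bound $np/m^2$ follows from Theorem 3 when $m\le\min\{n,p\}$, and from the two previous bounds otherwise.

The first upper bound is Theorem 4. It implies the second when $m=1$ or $m>n$, and Theorem 5 covers the remaining cases. □

For $m\ge2$, (11) gives $\mu^\star<n(m+p)$. By Proposition 1, a smallest universal filter then cannot realize all the plants that it stabilizes.

## VII. Examples

### A. An Input That Does Not Act on the Plant

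For $n=2$ and $p=1$, Theorem 6 gives $\mu^\star=4$ with one input and $\mu^\star=3$ with two. Realizing all plants with two inputs takes at least six states.

Consider $\ddot y=u_1$ with a second, disconnected input, and the filter $\zeta=\operatorname{col}(ty,tu_1,tu_2)$. The gain
$$K=\begin{bmatrix}-4&-3&1\\-1&-6&1\end{bmatrix}$$
gives, by (10),
$$d_K=(s+1)\big(s^2(s^2+4s+6)+4s+1\big)=(s+1)^5.$$
The signal $u_2$ only stores information in the filter.

### B. Fewer Gain Entries Than Plant Parameters

For $n=6$ and $m=2$, we have $\rho=2$. Hence $2p\le\mu^\star\le2p+48$ for $p\ge2$. In comparison, Theorem 4 uses $3p+6$ states, and realization needs at least $6p+12$. For $p>42$, it holds that $m\mu^\star<n(m+p)$. Thus, Theorem 2 does not extend to all multivariable plants.

## VIII. Conclusion

We determined the smallest dimension of a universal filter exactly for single-input or single-output plants, and up to absolute constants in general. For SISO plants and $n\ge2$, the filter of [1] is the only smallest one, up to similarity and the choice of $\Lambda$. With several inputs, stabilization needs strictly fewer states than realization.

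Two questions remain open. The first is the exact value of $\mu^\star$ for $m,p\ge2$, where we have not optimized the constants. The second is whether gains for the small filters, which our proofs construct from a model, can be obtained directly from data by a convex program.

## Appendix I. Standard Facts

**(F1)** [15, Ch. 6]. Given a pair $(F,J)$ with $k$ inputs, $(sI-F)^{-1}Jw$ is polynomial if and only if $\sum_jF^jJw_j=0$. These vectors $w$ form the module $\Omega\,\mathbb R[s]^k$, for a nonsingular column-reduced matrix $\Omega$, which we call the *denominator* of the pair. Its column degrees are the controllability indices, zeros included. The map $w\mapsto\sum_jF^jJw_j$ identifies $\mathbb R[s]^k/\Omega\,\mathbb R[s]^k$ with the controllable subspace. Up to a constant, $\det\Omega$ is the characteristic polynomial of $F$ on that subspace.

**(F2)** [16]. Let $R$ be an $r\times m$ polynomial matrix of rank $r$. Minimal bases of its row space and of its kernel have degrees $k_i\le\deg R$ and $\gamma_j$, respectively, with $\sum_ik_i=\sum_j\gamma_j$. For $\nu\ge\deg R$, the polynomial rows of degree at most $\nu$ in the row space form a real space of dimension $\sum_i(\nu+1-k_i)$.

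**(F3)** [17, Ch. 5]. For a controllable pair with $r$ inputs, state feedback can assign any $r$ invariant polynomials whose degrees majorize the controllability indices. Every partition into at most $r$ parts majorizes the most balanced one. Hence, if $A_1\in\mathbb R^{n_1\times n_1}$ has at most $r$ nonconstant invariant polynomials, then $(A_1,L_1)$ is controllable with indices at most $\lceil n_1/r\rceil$ for some, and thus for generic, $L_1\in\mathbb R^{n_1\times r}$.

**(F4)** [18]. If $\bar P=ND^{-1}$ is right coprime over $\mathbb S$, then $\mathcal G=\operatorname{col}(D,N)\,\mathbb S^m$. A matrix over $\mathbb S$ defines a surjective map if and only if it has full row rank on $\mathbb U$.

**(F5)** [19]. Over a commutative semilocal ring, such as $\mathbb R[t]/h$ with $h$ nonconstant, every square matrix of determinant one is a product of four triangular matrices with unit diagonal.

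## Appendix II. A Polynomial Equation With Degree Bounds

Here, all polynomials are in $t$, and properness refers to $t=\infty$.

**Lemma 3.** Let $P_0$ be a strictly proper $p\times l$ matrix such that $hP_0$ is polynomial, for some nonzero polynomial $h$ with $\deg h\le k$. Write $P_0=N_0D_0^{-1}$, with $N_0$, $D_0$ right coprime polynomial matrices and $D_0$ column reduced. Let $g$ be the greatest common divisor of the entries of $D_0$. Then $g$ divides $h$.

Moreover, if an integer $\delta\in[0,k]$ satisfies $l\delta\ge\deg g-1$, there are polynomial matrices $\Gamma$ and $Y$, with $\deg\Gamma\le4k$ and $\deg Y\le\delta$, such that
$$\Phi:=\Gamma D_0+YN_0$$
is unimodular.

*Proof:* By the Bézout identity, $hD_0^{-1}$ is polynomial. Then $hI=(hD_0^{-1})D_0$ shows that $g$ divides $h$. If $h$ is constant, then $P_0=0$, and we take $\Gamma=I$ and $Y=0$. Assume that $h$ is not constant.

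*1) Choice of $Y$:* Pick a generic $Y_0\in\mathbb R^{l\times p}$, so that $Y_0N_0(\tau)$ is injective on $\ker D_0(\tau)$ at every root $\tau$ of $h$. At the roots of $g$, the matrix $D_0$ vanishes, so $Y_0N_0$ is invertible. Hence there is a polynomial $f$ with $\deg f\le l\delta$ and
$$f\det(Y_0N_0)\equiv1\pmod g.$$
If $g$ is constant, take $f=1$.

Write $f=\sum_{i=0}^{l-1}f^{(i)}t^{i\delta}$, with $\deg f^{(i)}\le\delta$, and let
$$\Theta:=\begin{bmatrix}t^\delta&-1&&\\&\ddots&\ddots&\\&&t^\delta&-1\\f^{(0)}&\cdots&f^{(l-2)}&f^{(l-1)}\end{bmatrix}.$$
Then $\det\Theta=f$, and $\Theta$ has rank at least $l-1$ everywhere. Set $Y:=\Theta VY_0$, where $V$ is a generic constant matrix of determinant one.

We claim that $YN_0(\tau)$ is injective on $\ker D_0(\tau)$ at every root $\tau$ of $h$. This is clear if $f(\tau)\ne0$. Otherwise, $g(\tau)\ne0$, so $Y_0N_0(\tau)\ker D_0(\tau)$ is a proper subspace of $\mathbb C^l$. For generic $V$, its image under $V$ does not contain the line $\ker\Theta(\tau)$, which proves the claim.

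*2) Correction of the determinant:* By the claim, for a generic constant $\Gamma_1$, the matrix $\Phi_1:=\Gamma_1D_0+YN_0$ is invertible modulo $h$. Also, $\det\Phi_1\equiv1\pmod g$. Thus the inverse of $\det\Phi_1$ modulo $h$ has the form $1+cg$, with $c$ a polynomial.

By the Smith form, $g=v^\top D_0w$ for some polynomial vectors $v$ and $w$. Then
$$\Phi_2:=\Phi_1(I+c\,wv^\top D_0)$$
has determinant $(1+cg)\det\Phi_1\equiv1\pmod h$. It has the form $\Gamma_2D_0+YN_0$, with $\Gamma_2$ polynomial.

*3) Lifting:* Factor $\Phi_2$ modulo $h$ by (F5). Lift each factor to a triangular polynomial matrix with unit diagonal and degree less than $\deg h$. The product $\Phi$ of the lifts is unimodular, with $\deg\Phi\le4k$ and $\Phi\equiv\Phi_2\pmod h$. Define
$$\Gamma:=\Gamma_2+(\Phi-\Phi_2)D_0^{-1}=\Phi D_0^{-1}-YP_0.$$
The first expression shows that $\Gamma$ is polynomial. The second shows that $\deg\Gamma\le4k$, because $D_0^{-1}$ and $P_0$ are proper. □

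## Appendix III. Proof of Theorem 5

### A. Proof of Item 1)

We have $\bar P=t^2C(I-t(A+I))^{-1}B$. Write $\bar P=Q+P_0$, with $Q$ polynomial in $t$ and $P_0$ strictly proper in $t$. Then $\deg Q\le n+1$.

Apply Lemma 3 with $h=\det(I-t(A+I))$, $k=n$, and $l=m$. Since $g^m$ divides $\det D_0$ and $\deg\det D_0\le n$, we have $\deg g\le\lfloor n/m\rfloor$. Thus $\delta=\lceil\rho\rceil-1$ is admissible.

Set $X:=\Gamma-YQ$, so that $\deg X\le4n$. For $v\in\mathbb S^m$, the pair
$$u=D_0\Phi^{-1}v,\qquad y=Qu+N_0\Phi^{-1}v$$
belongs to $\mathcal G$ and satisfies $Xu+Yy=v$. Lemma 2 concludes the proof. □

### B. Proof of Item 2)

In this proof, $(A,B,C)$ is a minimal realization of $\bar P$. Its order is at most $n+m\le rk$. Let $\bar P=ND^{-1}$ be right coprime over $\mathbb S$. We construct $X$ and $Y$ of Lemma 2 in two blocks, of $r$ and $l$ rows.

*1) Selection of $r$ outputs:* A generic $E\in\mathbb R^{r\times p}$ has the following properties:

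(a) The minimal polynomial of $A$ on the unobservable subspace of $(EC,A)$ has degree at most $k$.

(b) $E$ has maximal rank on $N(\tau)\ker D(\tau)$, at each of the finitely many $\tau\in\mathbb U$ where $D$ is singular.

Only (a) needs proof. Under right multiplication by $A$, the complex row vectors form a $\mathbb C[s]$-module generated by the rows of $C$. Its primary component at an eigenvalue $\sigma$ is $\bigoplus_i\mathbb C[s]/(s-\sigma)^{j_i}$, with $j_1\ge j_2\ge\cdots$.

The rows of $C$ span this component modulo $s-\sigma$. By Nakayama's lemma, for generic $E$, the projections of the rows of $EC$ generate the sum of the first $r$ summands. The quotient of the component by the rows of $EC$ is then generated by the remaining summands. It is therefore annihilated by $(s-\sigma)^{j_{r+1}}$. These quotients form the dual of the unobservable subspace, and $\sum_\sigma j_{r+1}\le(n+m)/(r+1)\le k$. This proves (a).

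Decompose the realization as
$$\dot x_1=A_1x_1+B_1u,\qquad \dot x_2=A_{21}x_1+A_2x_2+B_2u,\qquad Ey=C_1x_1,$$
with $(C_1,A_1)$ observable. Then $A_1$ has at most $r$ nonconstant invariant polynomials.

*2) The first block:* The matrices $L_1$ that make $A_o:=A_1-L_1C_1$ Hurwitz form a nonempty open set. By (F3), we can choose one such that $(A_1,L_1)$ is controllable with indices at most $k$ and $T:=(A_o+I)^{-1}$ exists. Controllability indices are invariant under feedback, shifts, and inversion of the state matrix. Hence $[L_1\;\;TL_1\;\cdots\;T^{k-1}L_1]$ has full row rank.

Choose a polynomial matrix $X_0(t)$ of degree less than $k$ such that $\sum_jT^jL_1X_{0,j}=B_1$. Let $\Omega(t)$ be the denominator of $(T,L_1)$. It has degree at most $k$, and it is nonsingular on $\mathbb U$ because $A_o$ is Hurwitz. For $Z\in\mathbb R^{r\times m}$, define
$$X_1:=X_0+\Omega Z,\qquad \Pi_1:=(sI-A_o)^{-1}(B_1-L_1X_1).$$
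Since $(sI-A_o)^{-1}=tT(T-tI)^{-1}$, (F1) shows that $\Pi_1$ is polynomial in $t$, of degree at most $k$.

We claim that, for generic $Z$, the matrix $X_1D+EN$ has rank $r$ on $\mathbb U$. Where $D(\tau)$ is invertible, a rank drop means that
$$v^\top(X_0+E\bar P+\Omega Z)(\tau)=0$$
for some $v\ne0$. For given $\tau$ and $v$, these are $m$ independent linear equations in $Z$. The pairs consisting of $\tau$ and the direction of $v$ form a variety of dimension $r<m$. Hence all such $Z$ lie in a proper algebraic subset.

At each of the finitely many points where $D(\tau)$ is singular, let $j:=\dim\ker D(\tau)$. By (b), $EN(\tau)$ has rank $\min\{j,r\}$ on $\ker D(\tau)$. As $Z$ ranges over complex matrices, $X_1(\tau)D(\tau)$ is arbitrary on a complement of that kernel. Since $\min\{j,r\}+m-j\ge r$, rank $r$ is attained for generic $Z$. This proves the claim.

Fix such a real $Z$. By (F4),
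$$(u,y)\mapsto\eta:=X_1u+Ey\quad\text{maps }\mathcal G\text{ onto }\mathbb S^r.\tag{12}$$

*3) The constrained plant:* For a rational vector $u$, let $x=(sI-A)^{-1}Bu$ and $y=\bar Pu$. From $(sI-A_o)x_1=B_1u+L_1Ey$, we obtain
$$x_1=\Pi_1u+(sI-A_o)^{-1}L_1\eta,\qquad \big(I-C_1(sI-A_o)^{-1}L_1\big)\eta=Ru,$$
where $R:=X_1+C_1\Pi_1$. The matrix $R$ is polynomial, of degree at most $k$, and it has rank $r$ by (12). If $Ru=0$, then $\eta=0$ and
$$x_1=\Pi_1u,\qquad x_2=(sI-A_2)^{-1}(A_{21}\Pi_1+B_2)u.$$

Let $\chi$ be the minimal polynomial of $A_2$, and let $h:=t^{\deg\chi}\chi(s)$. By (a), both $h$ and $h\,(sI-A_2)^{-1}$ are polynomial in $t$, of degree at most $k$. Thus, for some polynomial matrix $S$ of degree at most $2k$,
$$Ru=0\quad\Longrightarrow\quad \eta=0\;\text{ and }\;\bar Pu=Su/h.\tag{13}$$

*4) The second block:* Let $U$ be a minimal basis of $\ker R$, with column degrees $\gamma_1,\dots,\gamma_l$. Write $SU/h=Q+P_0$, with $Q$ polynomial and $P_0$ strictly proper in $t$. Column $j$ of $Q$ has degree at most $2k+\gamma_j$.

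Lemma 3, with $\delta=\lceil k/l\rceil$, gives $\Gamma$ and $Y_2$ such that $\Phi=\Gamma D_0+Y_2N_0$ is unimodular. Column $j$ of $\Gamma-Y_2Q$ has degree at most $4k+\gamma_j$.

Right multiplication by $U$ sends polynomial rows of degree at most $4k$ to rows whose $j$th entry has degree at most $4k+\gamma_j$. By (F2), the image has dimension
$$m(4k+1)-\sum_{i=1}^r(4k+1-k_i)=\sum_{j=1}^l(4k+1+\gamma_j),$$
so this map is onto. Hence $X_2U=\Gamma-Y_2Q$ for some $X_2$ with $\deg X_2\le4k$.

For $v\in\mathbb S^l$, let $u:=UD_0\Phi^{-1}v$. By (13),
$$y:=\bar Pu=(QD_0+N_0)\Phi^{-1}v\in\mathbb S^p.$$
This element of $\mathcal G$ satisfies $X_1u+Ey=0$ and $X_2u+Y_2y=v$. Together with (12), this shows that $X:=\operatorname{col}(X_1,X_2)$ and $Y:=\operatorname{col}(E,Y_2)$ map $\mathcal G$ onto $\mathbb S^m$. Universality follows from Lemma 2.

*5) The dimension:* For $2\le m\le n$, we have $r\ge m/3$ and $rl\ge2m^2/9$. Therefore,
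$$mk\le3(n+m)+m\le7n,\qquad \Big\lceil\frac kl\Big\rceil=\Big\lceil\frac{n+m}{rl}\Big\rceil\le\frac{9n}{m^2}+1.$$
It follows that $\mu=4mk+p(1+\lceil k/l\rceil)\le28n+2p+9np/m^2$. □
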